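# Belief propagation, stable reconstruction and optimal recovery of inhomogeneous block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse block models with two symmetric communities in which every pair of vertices has its own two connection probabilities. We assume that the expected degrees and the ratios of the two probabilities are bounded, that the largest edge probability tends to zero, and that no sparse cut separates two sets of linear size. At every signal-to-noise ratio, we determine the largest fraction of vertices that can be labeled correctly, and we attain it in polynomial time. In particular, optimal recovery in the usual block model persists, with the same accuracy, when the underlying complete graph is replaced by any regular expander of diverging degree. The proof rests on a stability theorem for reconstruction on multitype Poisson trees that is uniform in the number of types.

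## 1. Introduction

### 1.1. Sparse block models

The stochastic block model [14] is the basic model of a network with hidden communities. In its sparse symmetric form, $n$ vertices receive independent uniform labels $\pm1$. Two vertices are joined with probability $a/n$ if their labels agree and $b/n$ otherwise. Decelle et al. [8] predicted that one can beat random guessing exactly when $(a-b)^2>2(a+b)$. This was proved in [19, 20, 22]; see also [5].

Mossel, Neeman and Sly [21] then asked for the best possible accuracy. When $(a-b)^2\ge C(a+b)$ for a large constant $C$, they showed that it equals the accuracy $p_T(a,b)$ of a reconstruction problem on a Poisson tree, and that it is attainable in polynomial time. Yu and Polyanskiy [25] removed the restriction on $a$ and $b$. Hopkins, Hua, Mohanty, Rajaraman and Steurer [15] recently came within any $\varepsilon$ of this accuracy in nearly linear time, even with a small fraction of corrupted edges. For more than two communities, see [7, 12].

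In these results the connection probabilities take a fixed number of values, all of order $1/n$. In many networks, however, geography or other known structure determines which pairs can be joined, and some edges say more about the communities than others. For such models there are impossibility bounds on general graphs [1], spectral methods under low-rank assumptions [24], and optimality results on amenable graphs with side information [9]. We know of no published result giving the optimal accuracy for a general array of connection probabilities.

### 1.2. Our results: Optimal reconstruction under expansion

Here is an informal version of our main result, Theorem 2.4.

**Theorem 1.1.** *Let every pair of vertices have its own known within-class and between-class probabilities, within a constant factor of each other. Suppose that expected degrees are bounded, that all the probabilities tend to zero, and that no sparse cut separates two sets of linear size. Then the optimal accuracy is asymptotically that of reconstruction on the associated multitype Poisson tree, and a polynomial-time algorithm attains it.*

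There is no condition on the signal strength or on the rank of the arrays. The arrays need not converge, most of their entries may vanish, and the largest entry may tend to zero arbitrarily slowly. The following special case already contains the optimal recovery theorems of [21, 25], where $H_n$ is the complete graph.

**Corollary 1.2.** *Let $H_n$ be a known $\Delta_n$-regular graph on $n$ vertices, with $\Delta_n\to\infty$. Suppose that at least $c\Delta_n|U|$ edges leave each set $U$ with $|U|\le n/2$, where $c>0$ is fixed. Keep each edge of $H_n$ with probability $a/\Delta_n$ if the labels at its ends agree and $b/\Delta_n$ otherwise. For all $a,b>0$, the optimal accuracy tends to $p_T(a,b)$ and is attained in polynomial time.*

Thus the optimal accuracy on an expander is a local quantity, as the percolation threshold is known to be [3, 4].

The earlier proofs meet two obstacles here. First, they start from a weakly correlated labeling, supplied by a black box in [21] and by a particular nonbacktracking eigenvector in [15]. The analysis of these starting points uses the low rank of the model, so we must build a new one. Second, [25] proves uniqueness of a fixed point for a fixed law of the tree (including some weighted and periodic laws). Our tree has $n$ types and changes with $n$, and parts of it may be critical. We therefore need estimates that are uniform over all such trees.

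We do not address unknown parameters, adversarial corruptions or nearly linear running time.

### 1.3. The three problems

- In *block model recovery* we see the graph and estimate all the labels, up to a global sign.
- In *tree reconstruction* we see the labels of a distant generation of a random tree and estimate the label of its root.
- In *reconstruction from hints* we see instead weak, independent observations of labels throughout the tree.

The second problem gives an upper bound for the first. We show that the third does essentially as well as the second, however weak the hints, even after a small fraction of the edges is removed. The algorithm uses the removed edges to manufacture hints.

## 2. Definitions and main results

### 2.1. The block model

**Definition 2.1 (Inhomogeneous block model).** A *profile* on $V=\{1,\dots,n\}$ consists of symmetric arrays $p_{uv}\in[0,1/2]$ and $\theta_{uv}\in(-1,1)$, with $p_{uu}=0$. The labels $\sigma_v\in\{\pm1\}$ are independent and uniform. Given $\sigma$, each pair $uv$ is independently an edge of $G$ with probability
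$$q_{uv}=p_{uv}(1+\theta_{uv}\sigma_u\sigma_v).$$
We put $K_{uv}=p_{uv}\theta_{uv}^2$ and $p_{\max}=\max p_{uv}$.

The profile depends on $n$ and is known to the estimator.

**Assumption 2.2.** There are constants $d\ge1$, $\theta_*\in[1/2,1)$ and a positive function $\phi$ such that:

1. $\sum_vp_{uv}\le d$ and $|\theta_{uv}|\le\theta_*$ for all $u,v$.
2. $p_{\max}\to0$ as $n\to\infty$.
3. For each $\nu\in(0,1/2)$ and all large $n$, every $U\subset V$ with $|U|,|V\setminus U|\ge\nu n$ satisfies $\sum_{u\in U,v\notin U}K_{uv}\ge\phi(\nu)n$.

Inner products and norms on $\mathbb R^V$ are normalized: $\langle x,y\rangle=\frac1n\sum x_vy_v$ and $\|x\|_r^r=\frac1n\sum|x_v|^r$. Products of vectors are coordinatewise. As in [21], the accuracy of $f\in\{\pm1\}^V$ is
$$\operatorname{acc}(f)=\tfrac12+\tfrac12|\langle f,\sigma\rangle|.$$

### 2.2. Broadcasting on trees

Consider a tree with root $\rho$ and a parameter $\theta_e$ on each edge. The *broadcast process* gives $\rho$ a uniform label. Independently across edges $e$, the child copies its parent's label with probability $(1+\theta_e)/2$ and takes the opposite label otherwise. We write $L_k$ for the $k$th generation.

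Let $T_v$ be the following random tree with types in $V$. The root has type $v$. A vertex of type $u$ has $\operatorname{Pois}(p_{uw})$ children of type $w$, independently for each $w$, attached by edges with parameter $\theta_{uw}$. The tree and its types are always observed.

**Definition 2.3 (Tree reconstruction accuracy).** Let $X_{v,k}=\mathbb E[\sigma_\rho\mid T_v,\sigma_{L_k}]$, and set
$$q_T=\frac1n\sum_v\lim_{k\to\infty}\mathbb E|X_{v,k}|,\qquad p_T=\frac{1+q_T}2.$$

The limits exist because $\mathbb E|X_{v,k}|$ is nonincreasing, by the Markov property. In general $p_T$ depends on $n$.

### 2.3. Reconstruction from hints

A *hint of strength $\lambda$* at $u$ is a random sign with conditional mean $\lambda\sigma_u$. Different hints are independent given the labels. For $\eta\in(0,1]$ and $\lambda\in(0,1/2]$, the tree has *$(\eta,\lambda)$-hints* if each vertex independently carries a hint of strength $\lambda$ with probability $\eta$.

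Let $Y_{v,k}$ be the conditional mean of $\sigma_\rho$ given $T_v$ and the hints in generations $0,\dots,k$. Let $Y_{v,\infty}$ be its martingale limit.

### 2.4. Our results

**Theorem 2.4.** *Suppose that Assumption 2.2 holds, and let $\varepsilon>0$.*

*(i) Every estimator $f$, randomized or not, satisfies $\Pr(\operatorname{acc}(f(G))\ge p_T+\varepsilon)\to0$. This does not require part 3 of the assumption.*

*(ii) There is a randomized algorithm whose output satisfies $\mathbb E\operatorname{acc}(\hat\sigma)\ge p_T-\varepsilon$ for all large $n$. Its running time is at most $C(\varepsilon,d,\theta_*,\phi)\,n^{C_0}$, where $C_0$ is an absolute constant.*

*Consequently, if the algorithm is run with $\varepsilon=\varepsilon_n\to0$ slowly enough, it takes polynomial time and $\operatorname{acc}(\hat\sigma)-p_T\to0$ in probability.*

The last statement holds because (i) gives $\mathbb E(\operatorname{acc}-p_T)_+\to0$, while (ii) gives $\mathbb E(\operatorname{acc}-p_T)\ge-o(1)$. As in [21], we count operations on real numbers.

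For Corollary 1.2, take $p_{uv}=(a+b)/(2\Delta_n)$ on the edges of $H_n$ and $\theta_{uv}=(a-b)/(a+b)$. Apart from its types, $T_v$ is then the tree of [21]. Part 3 of the assumption holds if $a\ne b$, and (i) settles the case $a=b$.

Part 3 cannot simply be dropped from (ii). In two disjoint copies of a block model, the graph says nothing about the relative sign of the two labelings. The expected overlap $\mathbb E|\langle f,\sigma\rangle|$ is then at most $q_T/2+o(1)$.

Throughout, $c,C$ denote positive constants depending only on $d$ and $\theta_*$, while $c',C'$ may also depend on $\eta$ and $\lambda$. Our main result on trees is the following.

**Theorem 2.5 (Stable reconstruction).** *Suppose that part 1 of Assumption 2.2 holds.*

*(a) Let $0\le p'\le p$ be symmetric and put $\|p-p'\|=\frac1n\sum_{u,v}(p_{uv}-p'_{uv})$. Define $Y'_{v,k}$ using the profile $(p',\theta)$ and $(\eta,\lambda)$-hints. Then*
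$$\frac1n\sum_v\mathbb E|Y'_{v,k}|\ \ge\ q_T-C\|p-p'\|^{1/6}-C'e^{-c'k}.$$

*(b) As $k\to\infty$, $\frac1n\sum_v\mathbb E|X_{v,k}|\to q_T$ uniformly over $n$ and the profile.*

It is essential that $C$ does not depend on the hints. This lets us decide how many edges to remove before we know how weak the hints made from them will be.

### 2.5. Algorithm outline

We set aside a small fraction of the pairs. Walks of bounded length on these pairs give a matrix $Q$ with
$$\langle x,Qx'\rangle\approx\langle x,\sigma\rangle\langle x',\sigma\rangle$$
simultaneously for exponentially many test vectors. This is the main use of expansion.

On the remaining graph, a linear estimator would correlate with $\sigma$ if it were given the labels of a very sparse random set. We do not know those labels, but we know a subspace of small dimension containing the estimator. A convex program based on $Q$ finds a correlated vector in that subspace. Further reserved edges turn this vector into independent hints of nearly known strength, and belief propagation finishes the job.

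Several ingredients have precedents. Improving a weak estimate by belief propagation is the strategy of [21]. Products of centered edge variables along paths appear in [16, 22], and validation on reserved edges in [16]. Semidefinite programs are used to suppress localized vectors in [13, 15].

## 3. Reconstruction on finite trees

Fix a finite rooted tree in which some leaves have their labels observed. The edge above a vertex $i$ has parameter $\theta_i$, with $|\theta_i|\le\theta_*$.

### 3.1. Magnetization

Let $X_u$ be the conditional mean of $\sigma_u$ given the observations in the subtree of $u$, and let $x_u=\mathbb EX_u^2$. For a set $I$ of children of $u$, let $Z_I$ be the conditional mean of $\sigma_u$ given the observations in their subtrees. For one child, $Z_i=\theta_iX_i$. Put $z_i=\mathbb EZ_i^2$ and $A_I=\sum_{i\in I}z_i$. The law of $Z_I$ is symmetric and has finite support in $(-1,1)$.

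Write $z\oplus w=(z+w)/(1+zw)$. Let $\mathbb E_0$ denote expectation when the magnetizations that appear are independent, with their true marginal laws. Given $\sigma_u=\pm1$, the observations in the branches $I$ have density $1\pm Z_I$ with respect to their marginal law. Different branches are independent given $\sigma_u$. Hence, for disjoint $I,J$,
$$Z_{I\cup J}=Z_I\oplus Z_J,\qquad \mathbb Ef(Z_{I\cup J})=\mathbb E_0\big[(1+Z_IZ_J)f(Z_I\oplus Z_J)\big].\tag{3.1}$$
The first identity is the belief propagation recursion.

We have $1-(z\oplus w)^2=(1-z^2)(1-w^2)/(1+zw)^2$, and the average of $(1\pm zw)^{-1}$ is at least $1$. Induction on $|I|$ therefore gives
$$\mathbb E\sqrt{1-Z_I^2}=\prod_{i\in I}\mathbb E\sqrt{1-Z_i^2}\le e^{-A_I/2},\qquad 1-\mathbb EZ_I^2\ge\prod_{i\in I}(1-z_i).\tag{3.2}$$

### 3.2. The sensitivity of the root

For a smooth even function $\Phi$ on $[-1,1]$ and a symmetric variable $W$ as above, define the even function
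$$\Phi^W(z)=\mathbb E[(1+zW)\Phi(z\oplus W)].$$
By (3.1), $(\Phi^{Z_I})^{Z_J}=\Phi^{Z_{I\cup J}}$. Differentiating twice gives
$$(\Phi^W)''(z)=\mathbb E\Big[\frac{(1-W^2)^2}{(1+zW)^3}\Phi''(z\oplus W)\Big],\tag{3.3}$$
so this operation preserves convexity.

Set $\Phi_\rho(x)=x^2$. If $i$ is a child of $u$ and $I$ is the set of its siblings, set $\Phi_i(x)=\Phi_u^{Z_I}(\theta_ix)$. By (3.1),
$$x_\rho=\mathbb E\Phi_u(X_u)\quad\text{for every }u,\tag{3.4}$$
and $\Phi_u$ does not depend on what lies below $u$. Define the *curvature* and *sensitivity* of $u$ by
$$\alpha_u=\Phi_u''(0),\qquad s_u=\mathbb E[X_u\Phi_u'(X_u)].$$

Let $\rho=u_0,\dots,u_j=u$ be the path to $u$. For $w_0,\dots,w_j\in[-1,1]$, put
$$N(w_0,\dots,w_j)=\mathbb E\prod_{i=0}^j(1+\sigma_{u_i}w_i).$$
This quantity is unchanged when the path is reversed. The labels on the path have density at least $(1-\theta_*)^j$ with respect to independent signs, so $N\ge(1-\theta_*)^j$. Averaging over the last label shows that
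$$1-\theta_*\le\frac{N(w_0,\dots,w_{j-1},x)}{N(w_0,\dots,w_{j-1},0)}\le2.\tag{3.5}$$

**Lemma 3.1.** *For $i<j$, let $W_i$ be the magnetization of $u_i$ from its branches other than that of $u_{i+1}$. Then*
$$\Phi_u''(x)=2\Big(\prod_{i=1}^j\theta_{u_i}^2\Big)\,\mathbb E_0\frac{\prod_{i<j}(1-W_i^2)^2}{N(W_0,\dots,W_{j-1},x)^3}.$$
*In particular,*
$$\alpha_u/8\le\Phi_u''\le C\alpha_u,\qquad \alpha_ux_u/8\le s_u\le C\alpha_ux_u,\tag{3.6}$$
*and any change to the subtree of $u$ changes $x_\rho$ by at most $C\alpha_u$.*

*Proof.* With $z=\theta_ux$ we have
$$N(w_0,\dots,w_{j-1},x)=(1+zw_{j-1})\,N(w_0,\dots,w_{j-2},z\oplus w_{j-1}).$$
The formula follows from this and (3.3) by induction on $j$. Then (3.6) follows from (3.5) and $\Phi_u'(0)=0$. The last claim follows from (3.4), since $\Phi_u$ varies by at most $C\alpha_u$. ∎

The next lemma says that sensitivity is lost wherever two informative branches meet. The weaker inequality $s_u\ge\sum_is_i$ is a differential form of the stringy tree lemma of Evans, Kenyon, Peres and Schulman [10]. The idea of exploiting its strictness is due to Yu and Polyanskiy [25].

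**Lemma 3.2.** *With $i,j$ ranging over the children of $u$, we have $s_i\le C\alpha_uz_i$ and*
$$s_u-\sum_is_i\ \ge\ c\,\alpha_u\min\Big\{1,\sum_{i\ne j}z_iz_j\Big\}.$$

*Proof.* We may assume that $u$ has children. Let $A=\sum_iz_i$. By (3.3) at $z=0$, (3.6) and (3.2), we have $\alpha_i\le C\theta_i^2\alpha_ue^{-A/2}$. Hence $s_i\le C\alpha_uz_ie^{-A/2}$, which proves the first claim.

Also $x_u\ge1-\mathbb E\sqrt{1-X_u^2}\ge1-e^{-A/2}$, so $s_u\ge\alpha_u(1-e^{-A/2})/8$. Since $\sum_is_i\le C\alpha_uAe^{-A/2}$, the second claim holds when $A$ exceeds a constant $A_0$.

Suppose that $A\le A_0$. For even convex $\Phi$, put $D(\Phi,Z)=\mathbb E[Z\Phi'(Z)]$ and $\Psi(x)=x\Phi'(x)-\Phi(x)$. With $x=z\oplus w$,
$$(z\partial_z+w\partial_w)\big[(1+zw)\Phi(x)\big]=2zw\,\Phi(x)+(1-zw)\,x\Phi'(x).$$
Let $I,J$ be disjoint sets of children, and write $Z=Z_I$, $W=Z_J$ and $X_\pm=|Z|\oplus(\pm|W|)$. The last identity and (3.1) give
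$$\begin{aligned}D(\Phi,Z_{I\cup J})-D(\Phi^W,Z)-D(\Phi^Z,W)&=2\,\mathbb E_0[ZW\,\Psi(Z\oplus W)]\\&=\mathbb E_0\big[|ZW|\,(\Psi(X_+)-\Psi(X_-))\big].\end{aligned}\tag{3.7}$$
The function $\Psi$ is even, $\Psi'(x)=x\Phi''(x)$, and
$$X_+^2-X_-^2=\frac{4|ZW|(1-Z^2)(1-W^2)}{(1-Z^2W^2)^2}.$$
So if $\Phi''\ge\alpha\ge0$, then (3.7) is at least $2\alpha F(I)F(J)$, where $F(I)=\mathbb E[Z_I^2(1-Z_I^2)]$.

Now let $I,J$ partition the children. Splitting $I$ repeatedly and using the nonnegativity of (3.7), we get $D(\Phi_u^{Z_J},Z_I)\ge\sum_{i\in I}s_i$. The same holds with $I$ and $J$ exchanged. Therefore
$$s_u-\sum_is_i\ge\tfrac14\alpha_uF(I)F(J)\ge c\,\alpha_uA_IA_J,$$
where the bound $F(I)\ge cA_I$ is checked in the Appendix. For a uniformly random partition, $A_IA_J$ has mean $\frac14\sum_{i\ne j}z_iz_j$. ∎

### 3.3. The weighted majority method

We will also need a linear estimator. The one below comes from [10], and was used for heterogeneous block models with side information in [6]. The factor $2$ is that of Lyons' percolation bound [17, 18], and the fourth moment bound is a case of Newman's inequality [23].

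**Lemma 3.3.** *There is a linear combination $M$ of the observed labels, with coefficients in $[-1,1]$ computable in linear time, such that $\mathbb E[\sigma_\rho M]\ge x_\rho/2$ and $\mathbb EM^4\le3$.*

*Proof.* At an observed leaf put $M_u=\sigma_u$, $\xi_u=1$ and $\kappa_u=\infty$. Elsewhere put $\zeta_i=\theta_i^2\xi_i$ and
$$\kappa_u=\sum_i\frac{\zeta_i}{1-\zeta_i},\qquad \xi_u=\frac{\kappa_u}{1+\kappa_u},\qquad M_u=\frac1{1+\kappa_u}\sum_i\frac{\theta_iM_i}{1-\zeta_i}.$$
By induction, $\mathbb E[M_u\mid\sigma_u]=\xi_u\sigma_u$ and $\mathbb E[M_u^2\mid\sigma_u]=\xi_u$. Take $M=M_\rho$. Its coefficients lie in $[-1,1]$ because $(1+\kappa_u)(1-\zeta_i)\ge1$.

For $t\in[0,1)$ and $\kappa\ge0$,
$$1-t+te^{-2\kappa}\ge\exp\Big(-\frac{2t\kappa}{1+(1-t)\kappa}\Big).$$
Indeed, the two sides agree at $\kappa=0$, and their logarithmic derivatives are ordered because $t+(1-t)e^{2\kappa}\ge(1+(1-t)\kappa)^2$. Taking $t=\theta_i^2$ and using (3.2), we obtain $1-x_u\ge e^{-2\kappa_u}$ by induction. Hence $x_u\le1-e^{-2\kappa_u}\le2\xi_u$.

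After changing the signs of some labels, all edge parameters and coefficients are nonnegative. Any four vertices of a tree can be paired by two edge-disjoint paths. So the expected product of four labels equals one of the three products of pair correlations, and the other two products are nonnegative. Thus $\mathbb EM^4\le3(\mathbb EM^2)^2\le3$. ∎

## 4. Reconstruction accuracy on multitype Galton–Watson trees

We now prove Theorem 2.5. Truncate $T_v$ at generation $k$, and regard each hint as an extra observed child attached by an edge with parameter $\lambda$. The original vertices are called *ordinary*, and $L_j$ contains only these. Section 3 applies conditionally on the tree and the positions of the hints.

Let $\mathbb E_u$ denote the average over the subtree of $u$, including its hint, given the rest of the tree and the type of $u$. The curvature $\alpha_u$ is constant under $\mathbb E_u$. Put
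$$A_u=\sum_iz_i,\qquad \operatorname{loss}(u)=s_u-\sum_is_i\ge0,$$
where, throughout this section, sums over $i$ run over the ordinary children of $u$.

### 4.1. Forgetting the boundary

**Lemma 4.1.** *For every ordinary unobserved vertex $u$,*
$$\mathbb E_u\operatorname{loss}(u)\ge c\eta\lambda^2\,\mathbb E_u\sum_is_i\qquad\text{and}\qquad\mathbb E_u\operatorname{loss}(u)\ge c\,\alpha_u(\mathbb E_ux_u)^2.$$
*This remains true if the labels in $L_k$ are independently revealed with some probability.*

*Proof.* Let $n_u$ be the number of ordinary children of $u$. They form a Poisson process of total rate at most $d$, so
$$\mathbb E_u[z_1;n_u=1]\ge e^{-d}\,\mathbb E_uA_u,\qquad\mathbb E_u[z_1z_2;n_u=2]\ge\tfrac12e^{-d}(\mathbb E_uA_u)^2.$$
If $n_u=1$ and $u$ has a hint, Lemma 3.2 gives $\operatorname{loss}(u)\ge c\alpha_u\lambda^2z_1$. Since $\sum_is_i\le C\alpha_uA_u$ always holds, the first inequality follows.

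If $n_u=2$, then $\operatorname{loss}(u)\ge c\alpha_uz_1z_2$. If $n_u=0$ and $u$ has a hint, then $\operatorname{loss}(u)=s_u\ge\alpha_u\lambda^2/8$. Hence
$$\mathbb E_u\operatorname{loss}(u)\ge c\alpha_u\big((\mathbb E_uA_u)^2+\eta\lambda^2\big).$$
Finally, $\mathbb E_ux_u\le\mathbb E_uA_u+\eta\lambda^2$ by (3.2). ∎

Let $Y^+_{v,k}$ be defined like $Y_{v,k}$, but with $\sigma_{L_k}$ also observed. The next estimate is a form of the boundary irrelevance studied in [2] and proved for single-type trees in [25].

**Lemma 4.2.** $\mathbb E|Y_{v,k}|\le\mathbb E|Y_{v,\infty}|\le\mathbb E|Y^+_{v,k}|\le\mathbb E|Y_{v,k}|+C'e^{-c'k}$.

*Proof.* If $Y'$ is a conditional expectation of $Y$, then
$$0\le\mathbb E|Y|-\mathbb E|Y'|\le(\mathbb EY^2-\mathbb EY'^2)^{1/2}.\tag{4.1}$$
With the Markov property, this gives the first two inequalities.

For the third, reveal each label in $L_k$ with probability $t$, discarding its hint if it is revealed. Put $S_j=\sum_{u\in L_j}s_u$. Then $S_0\le2$, and Lemma 4.1 gives $\mathbb ES_j\ge(1+c\eta\lambda^2)\mathbb ES_{j+1}$ for $j<k$. Since $\mathbb E_ux_u\ge\eta\lambda^2$, (3.6) yields
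$$\mathbb E\sum_{u\in L_j}\alpha_u\le\frac{16}{\eta\lambda^2}(1+c\eta\lambda^2)^{-j},\qquad j\le k.\tag{4.2}$$
By Russo's formula and the last claim of Lemma 3.1, $\frac{d}{dt}\mathbb Ex_\rho\le C\,\mathbb E\sum_{u\in L_k}\alpha_u$. Integrate over $t\in[0,1]$ and apply (4.1). ∎

### 4.2. Removing edges

The bound (4.2) degenerates as the hints weaken. The symmetry of the profile gives a bound that does not. Write $m_k(v)=\mathbb EY_{v,k}^2$ and $m=m_\infty$.

**Proposition 4.3.** *Let $0\le p'\le p$ be symmetric and $0<\eta'\le\eta$. Define $m'$ using $p'$ and $(\eta',\lambda)$-hints. Then*
$$\frac1n\sum_v\big(m(v)^3-m'(v)^3\big)\le C\big(\|p-p'\|+\eta-\eta'\big).$$

*Proof.* Call an edge between types $u,w$ *extra* with probability $1-p'_{uw}/p_{uw}$, and a hint extra with probability $1-\eta'/\eta$. Keep each extra item with probability $t$. The component of the root is then the Poisson tree with rates $p'+t(p-p')$ and hint probability $\eta'+t(\eta-\eta')$. Until the last step, all quantities refer to this tree. Put
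$$g(w)=\sum_{w'}(p_{ww'}-p'_{ww'})+\eta-\eta',\qquad\Gamma_{j,k}(v,w)=\mathbb E\sum_{u\in L_j\text{ of type }w}\alpha_u,$$
where the root has type $v$ and the tree is truncated at generation $k$.

Adding an item directly below $u$ changes $x_\rho$ by at most $C\alpha_u$. Given the rest of the tree, the expected number of extra items directly below a vertex of type $w$ is at most $g(w)$. Russo's formula gives
$$\partial_tm_k(v)\le C\sum_{j\le k}\sum_w\Gamma_{j,k}(v,w)g(w).\tag{4.3}$$
The losses of all ordinary vertices sum to $s_\rho\le2$. So the second inequality of Lemma 4.1 gives
$$\sum_{j\le k}\sum_w\Gamma_{j,k}(v,w)\,m_{k-j}(w)^2\le C.\tag{4.4}$$

Next we show that $\Gamma$ becomes nearly symmetric as $k\to\infty$. By Lemma 3.1 and the Mecke formula for Poisson processes,
$$\Gamma_{j,k}(v,w)=2\sum_{v=v_0,v_1,\dots,v_j=w}\ \prod_{i=1}^jK_{v_{i-1}v_i}\ \mathbb E\frac{\prod_{i<j}(1-W_i^2)^2}{N(W_0,\dots,W_{j-1},0)^3}.$$
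Here the $W_i$ are independent, with the laws of $Y_{v_i,k-i}$, and $N$ uses the parameters $\theta_{v_{i-1}v_i}$. The integrand is bounded and continuous. Hence $\Gamma_{j,k}$ converges to a limit $\Gamma_j$, given by the same formula with $W_i$ distributed as $Y_{v_i,\infty}$.

Define $\widetilde\Gamma_j$ by replacing the fraction in this limit with
$$\frac{\prod_{i\le j}(1-W_i^2)^2}{N(W_0,\dots,W_j)^3},$$
where $W_j$ is an independent copy of $Y_{w,\infty}$. Reversing the paths shows that $\widetilde\Gamma_j$ is symmetric. The root of $T_w$ has no ordinary children with probability at least $e^{-d}$, so $\mathbb E(1-W_j^2)^2\ge e^{-d}/2$. Together with (3.5), this gives $c\Gamma_j\le\widetilde\Gamma_j\le C\Gamma_j$. Thus $\Gamma_j(v,w)\le C\Gamma_j(w,v)$, with $C$ independent of $j$.

By (4.4) and Fatou's lemma, we conclude that for every $w$,
$$\sum_j\sum_vm(v)^2\,\Gamma_j(v,w)\le C.\tag{4.5}$$
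Multiply (4.3) by $3m_k(v)^2$, sum over $v$ and integrate over $t\in[0,1]$. Then let $k\to\infty$. Dominated convergence applies by (4.2), because the hint probability is at least $\eta'$. By (4.5), the increase in $\sum_vm(v)^3$ between $t=0$ and $t=1$ is at most $C\sum_wg(w)$. ∎

*Proof of Theorem 2.5.* In the coupling above, $Y'_{v,\infty}$ is a conditional expectation of $Y_{v,\infty}$. Since $(m-m')^3\le m^3-m'^3$, Proposition 4.3, (4.1) and Jensen's inequality give
$$\frac1n\sum_v\big(\mathbb E|Y_{v,\infty}|-\mathbb E|Y'_{v,\infty}|\big)\le C\big(\|p-p'\|+\eta-\eta'\big)^{1/6}.\tag{4.6}$$
By Lemma 4.2,
$$\mathbb E|X_{v,k}|\le\mathbb E|Y^+_{v,k}|\le\mathbb E|Y_{v,\infty}|+C'e^{-c'k}.\tag{4.7}$$
In particular $q_T\le\frac1n\sum_v\mathbb E|Y_{v,\infty}|$. Part (a) now follows from (4.6) with $\eta'=\eta$ and from Lemma 4.2 applied to $p'$.

For (b), take $p'=p$ and $\lambda=1/2$, and let $\eta'\to0$. For fixed $j$, the probability of a hint in generations $0,\dots,j$ tends to zero. So $\limsup\mathbb E|Y'_{v,\infty}|\le\mathbb E|X_{v,j}|$, by the second inequality of Lemma 4.2. As $j$ is arbitrary, (4.6) and (4.7) give
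$$q_T\le\frac1n\sum_v\mathbb E|X_{v,k}|\le q_T+C\eta^{1/6}+C'e^{-c'k}.$$
Choose $\eta$ small and then $k$ large. ∎

## 5. From trees to graphs

In this section, limits are taken as $n\to\infty$ with all other parameters fixed. An event holds a.a.s. if its probability tends to one.

We use the following consequence of Freedman's inequality [11]. Let $f$ be a function of independent variables, and suppose that changing one of them changes $f$ by at most $h$. Suppose that the $i$th variable differs from some default value with probability at most $\pi_i$. The $i$th Doob martingale difference then has conditional variance at most $h^2\pi_i$, and so
$$\Pr(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{t^2}{2h^2\sum_i\pi_i+2ht}\Big).\tag{5.1}$$

### 5.1. Local approximation and the upper bound

This subsection uses only parts 1 and 2 of Assumption 2.2, and follows the coupling approach of [20].

Fix $k\ge1$ and one or two roots in $V$. The *ideal law* of $(G,\sigma)$ is generated as follows.

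- Sample independent labeled Poisson trees of depth $k$ from the roots. Fail if a type is repeated, and otherwise identify vertices with their types.
- Give all other vertices independent uniform labels.
- Call the tree vertices of depth less than $k$ *interior*. Add each pair $e$ with no interior endpoint independently with probability $q_e$.

**Lemma 5.1.** *The true and ideal laws are at total variation distance $o(1)$, uniformly in the roots.*

*Proof.* The ideal forest $\mathsf t$ has bounded expected size. Given the first $D$ discovered types, a vertex has a child of one of these types, or two children of the same type, with probability at most $(D+d)p_{\max}$. Hence failure has probability $o(1)$.

In the true model, explore $G$ to depth $k$ from the roots. Given the explored graph and $\sigma$, the unexplored pairs have the same law in both models. The ratio of the true to the ideal probability of an outcome $(\mathsf t,\sigma)$ is
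$$\prod_{\substack{e\notin\mathsf t\\ e\text{ meets the interior}}}(1-q_e)\prod_{u\text{ interior}}e^{\sum_wp_{uw}}=\exp\Big(-\sum_{u\text{ interior}}\sigma_u\sum_{w\notin\mathsf t}p_{uw}\theta_{uw}\sigma_w+O(|\mathsf t|^2p_{\max})\Big).$$
Under the ideal law, given $\mathsf t$, each inner sum has second moment at most $dp_{\max}$. So the ratio tends to one in ideal probability, which proves the lemma. ∎

Let $\mathcal B(v,k)$ consist of $v$ and the edges with an endpoint at distance less than $k$ from $v$. Give all vertices independent uniform marks in $[0,1]$. A *local rule* is a function $F$ of a rooted tree of depth at most $k$, together with its types, labels and marks. We set $F(\mathcal B(v,k))=0$ when $\mathcal B(v,k)$ is not a tree.

**Lemma 5.2.** *For any deterministic family of $e^{o(n)}$ uniformly bounded local rules of depth $k$,*
$$\max_F\Big|\frac1n\sum_vF(\mathcal B(v,k))-\frac1n\sum_v\mathbb EF(T_v)\Big|\to0\quad\text{in probability.}$$

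*Proof.* By Lemma 5.1, it suffices to prove concentration around the mean. Generate a graph $G^+$ with edge probabilities $2p_{uv}$, independently of $\sigma$. Give each of its edges a uniform variable, and keep the edge in $G$ if that variable is at most $(1+\theta_{uv}\sigma_u\sigma_v)/2$.

Call $v$ *tame* if, in $G^+$, all vertices within distance $k$ of $v$ have degree at most $D$. Counting paths shows that $v$ fails to be tame with probability at most $C(k)/D$. Changing the variables of one vertex or one pair changes the sum of $F$ over tame vertices by at most $C(k,D)$. By (5.1) and a union bound, these sums are all within $o(n)$ of their means a.a.s. The omitted terms are bounded, uniformly in $F$, by a constant times the number of vertices that are not tame. Let $D\to\infty$. ∎

*Proof of Theorem 2.4(i).* Let $X_v$ be the root magnetization of $\mathcal B(v,k)$, computed from the true labels at depth $k$. Consider the ideal law with roots $u\ne v$, and condition on $G$ and all labels outside the interior. Then $\sigma_u,\sigma_v$ are independent, with means $X_u,X_v$. Lemma 5.1 therefore gives
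$$\mathbb E[f_uf_v(\sigma_u-X_u)(\sigma_v-X_v)]=o(1),$$
and so $\mathbb E\langle f,\sigma-X\rangle^2\to0$. Moreover $|\langle f,X\rangle|\le\|X\|_1$, and $\|X\|_1-\frac1n\sum_v\mathbb E|X_{v,k}|\to0$ in probability by Lemma 5.2. Choose $k$ using Theorem 2.5(b). ∎

### 5.2. Measuring correlation with the unknown labels

**Proposition 5.3.** *Under Assumption 2.2, for each $\delta>0$ there are $B,\gamma>0$, depending only on $\delta,d,\phi$, with the following property. A bounded number of matrix products computes from $G$ a random matrix $Q$ whose absolute row and column sums are at most $B$. For all large $n$, every $\sigma$, and all fixed $x,x'$ with $\|x\|_4,\|x'\|_4\le1$,*
$$\Pr\Big(\big|\langle x,Qx'\rangle-\langle x,\sigma\rangle\langle x',\sigma\rangle\big|>\delta\ \Big|\ \sigma\Big)\le2e^{-\gamma n}.$$

*Proof.* Let $P$ be the symmetric stochastic matrix with off-diagonal entries $K_{uv}/(2d)$. Its diagonal entries are at least $1/2$, so its spectrum lies in $[0,1]$.

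*Step 1: mixing.* Let $\|f\|_4\le1$ and $h=P^Jf$. Then $\|h\|_4\le1$, and the spectral theorem gives $\langle h,(I-P)h\rangle\le1/J$. By Cauchy–Schwarz,
$$\sum_{u<v}K_{uv}|h_u-h_v|\le dn/\sqrt J.$$
Let $h_-$ and $h_+$ be the $\lceil\nu n\rceil$th smallest and largest entries of $h$. The left side is the integral over $t$ of the $K$-weight of the cut $\{h\le t\}$. For $t\in[h_-,h_+)$ that weight is at least $\phi(\nu)n$. Hence $h_+-h_-\le d/(\phi(\nu)\sqrt J)$.

At most $2\nu n$ entries lie outside $[h_-,h_+]$. A median of $h$ lies in this interval and has absolute value at most $2$. By Hölder's inequality, the $\|\cdot\|_2$ distance from $h$ to its median is at most $h_+-h_-+3(2\nu)^{1/4}$. The distance to its mean is no larger. Choosing $\nu$ small and then $J$ large, we obtain
$$\|P^Jf-\langle f,1\rangle1\|_2\le\delta/4\quad\text{whenever }\|f\|_4\le1.\tag{5.2}$$

*Step 2: construction.* Assign each edge of $G$ an independent uniform class in $\{1,\dots,J\}$. Let $P_i$ have the same diagonal as $P$, and off-diagonal entries
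$$(P_i)_{uv}=\frac{\theta_{uv}}{2d}\big(J\,\mathbf 1\{uv\text{ is an edge of class }i\}-p_{uv}\big).$$
From now on we condition on $\sigma$. Then $\mathbb EP_i=\Sigma P\Sigma$, where $\Sigma=\operatorname{diag}(\sigma)$. Let $\Lambda$ be the diagonal matrix indicating the vertices of degree at most $D$, and put
$$Q=(\Lambda P_1\Lambda)\cdots(\Lambda P_J\Lambda).$$
Each factor has absolute row and column sums at most $2+JD$. We take $B=(2+JD)^J$.

*Step 3: the mean.* Expand $P_1\cdots P_J$ as a sum over walks, which may stand still. Suppose that a pair $e$ is crossed at a nonempty set $I$ of steps. It has at most one class, so
$$\mathbb E\prod_{i\in I}\big|J\,\mathbf 1\{e\text{ has class }i\}-p_e\big|\le(1+2|I|)p_e^{|I|}\le(3p_e)^{|I|}.$$
Thus the walks starting or ending at a given vertex have total expected absolute weight at most $3^J$.

A step that reuses a pair has at most $J$ possible destinations. So the walks that reuse a pair contribute at most $C(J)p_{\max}$ to each absolute row or column sum, both here and in $\Sigma P^J\Sigma$. For all other walks, the expectation factorizes and equals the corresponding term of $\Sigma P^J\Sigma$.

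Given the states of the pairs on a walk, Markov's inequality bounds the probability that it visits a vertex of degree above $D$ by $2d(J+1)/(D-J)$. Hence, for large $D$ and $n$, all absolute row and column sums of $\mathbb EQ-\Sigma P^J\Sigma$ are at most $\delta/4$. The same bound holds for its operator norm. Applying (5.2) to $f=\sigma x'$ gives
$$\big|\langle x,(\mathbb EQ)x'\rangle-\langle x,\sigma\rangle\langle x',\sigma\rangle\big|\le\delta/2.$$

*Step 4: concentration.* Set to zero the entries of $x$ and $x'$ that exceed $H=16B/\delta$ in absolute value. Each vector moves by at most $1/H$ in $\|\cdot\|_2$, so $\langle x,(Q-\mathbb EQ)x'\rangle$ changes by at most $4B/H=\delta/4$.

Changing the state of one pair affects only two rows and two columns of each factor of $Q$. For the truncated vectors, it therefore changes $n\langle x,Qx'\rangle$ by at most $8JBH^2$. Apply (5.1) with $t=\delta n/4$ and $\sum_e\pi_e\le dn$. ∎

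Because the edge probabilities are small, weighted neighborhood averages range over few essentially different vectors.

**Lemma 5.4.** *Let $\bar K$ be a deterministic matrix, not necessarily symmetric, with $0\le\bar K\le K$ entrywise.*

*(a) The set $\{\bar Kf:f\in[-1,1]^V\}$ contains an $o(1)$-net for $\|\cdot\|_2$ of size $e^{o(n)}$.*

*(b) Let $Q$ satisfy the conclusion of Proposition 5.3, and let $y,z\in[-1,1]^V$ be independent of $Q$ given $\sigma$. Then a.a.s.*
$$\big\|\bar K(z\,Qy)-\langle y,\sigma\rangle\bar K(z\sigma)\big\|_1\le2d\delta.$$

*Proof.* The squared entries of $\bar K$ sum to at most $ndp_{\max}$. So at most $nd\sqrt{p_{\max}}$ of its singular values exceed $t=p_{\max}^{1/4}$. The set in (a) therefore lies within distance $t$ of a ball of radius $d$ in a subspace of at most that dimension. It contains a $4t$-net of size at most $(3d/t)^{nd\sqrt{p_{\max}}}=e^{o(n)}$.

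The norm in (b) equals
$$\sup_{f\in[-1,1]^V}\big\langle z\,\bar K^{\mathsf T}f,\ Qy-\langle y,\sigma\rangle\sigma\big\rangle.$$
The first vector has entries bounded by $d$, and the second by $B+1$. Apply (a) to $\bar K^{\mathsf T}$, and use Proposition 5.3 with a union bound over the net. ∎

### 5.3. The algorithm

Write $[x]_H$ for $x$ clipped coordinatewise to $[-H,H]$. Fix $\varepsilon\in(0,1)$. The other parameters will be chosen in the order
$$\beta,\ \delta_1,\ \eta,\ k_1,\ D_1,\ H,\ r,\ \delta_2,\ k_2,\ \delta_3.$$
They depend only on $\varepsilon,d,\theta_*$ and $\phi$.

**Algorithm 1 (Optimal recovery).**

1. Color all pairs independently. Colors $1,2,3,4$ have probability $\beta$ each, and the remaining pairs get color $0$. Let $G_i$ consist of the edges of color $i$. It is a block model whose profile is the original one restricted to the pairs of that color. For $i=1,2,3$, apply Proposition 5.3 to $G_i$ with precision $\delta_i$, obtaining $Q_i,B_i,\gamma_i$.

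2. Give each pair of color $4$ to a uniformly chosen endpoint, its *owner*. Let $\bar p_{uw}=p_{uw}$ if $u$ owns $uw$ and $\bar p_{uw}=0$ otherwise. Put $\bar K_{uw}=\bar p_{uw}\theta_{uw}^2$.

3. Put each vertex in a set $S$ independently with probability $\eta$. Form a matrix $R$ as follows. If $\mathcal B(v,k_1)$ in $G_0$ is a tree with at most $D_1$ vertices, delete from it the descendants of the vertices of $S$. Row $v$ of $R$ then holds the coefficients of Lemma 3.3, with the remaining vertices of $S$ as the observed leaves. Otherwise row $v$ is zero. Let $\mathcal E$ be the column space of $R$.

4. Maximize $\frac1n\operatorname{tr}(Q_1Z)$, to within $\delta_1$, over positive semidefinite $Z$ with range in $\mathcal E$ and $\frac1n\sum_vZ_{vv}^2\le4$. Sample $g\sim\mathcal N(0,Z)$ and put $y=[g/H]_1$.

5. Put
$$z=\frac{Q_2y}{B_2},\qquad\hat\mu=\max\{r^2,\langle y,Q_3y\rangle\}^{1/2},\qquad\hat\ell=\Big[\frac{\bar K(z\,Q_3y)}{de^d\hat\mu}\Big]_{1/2}.$$

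6. For each $u$, independently draw a sign $\tau_u$ with mean
$$\frac{e^{\sum_w\bar p_{uw}}}{de^d}\times\begin{cases}\theta_{uw}z_w&\text{if $uw$ is the only edge of $G_4$ owned by $u$,}\\-\sum_w\bar p_{uw}\theta_{uw}z_w&\text{if $u$ owns no edge of $G_4$,}\\0&\text{otherwise.}\end{cases}$$

7. For each $v$, run belief propagation on $\mathcal B(v,k_2)$ in $G_0$, treating each $\tau_u$ as a hint of strength $\hat\ell_u$. Let $\hat X_v$ be the result, or $0$ if this graph is not a tree. Output a random sign $\hat\sigma_v$ with mean $\psi(\hat X_v)$, where $\psi(x)=[x/\varepsilon]_1$.

The means in step 6 lie in $[-1,1]$ because $|z_w|\le1$. In an orthonormal basis of $\mathcal E$, step 4 optimizes a linear function over a convex body with polynomially bounded radius and inverse polynomial inradius. It can therefore be solved by the ellipsoid method. So the running time is as claimed in Theorem 2.4(ii).

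Since $\operatorname{acc}\ge1/2$ always holds, we may assume that $q_T\ge\varepsilon$. Choose $\beta\le\varepsilon/4$ with $C(7d\beta)^{1/6}\le\varepsilon/4$, where $C$ is the constant of Theorem 2.5(a). The coloring and ownership a.a.s. have three properties.

- **(P1)** Restricting to color $0$ changes $p$ by at most $5d\beta$ in the norm of Theorem 2.5. This is Chebyshev's inequality.
- **(P2)** Colors $1,2,3$ satisfy part 3 of Assumption 2.2 with $\beta\phi/2$ in place of $\phi$, at the three values of $\nu$ that Proposition 5.3 uses. By Chernoff's bound, a given cut fails with probability at most $\exp(-\beta\phi(\nu)n/(8p_{\max}))=o(2^{-n})$.
- **(P3)** All but $\beta n/2$ vertices satisfy $(\bar K1)_u\ge b_0:=\beta\phi(\beta/4)/4$. Indeed, fewer than $\beta n/4$ vertices have $(K1)_u<\phi(\beta/4)$, by part 3 of the assumption. Also $(\bar K1)_u$ has mean $\beta(K1)_u/2$ and variance at most $dp_{\max}$.

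Fix such a coloring and ownership. The graphs $G_0,\dots,G_4$ are then independent given $\sigma$.

### 5.4. Finding a correlated vector

**Lemma 5.5.** *The parameters $\delta_1,\eta,k_1,D_1,H$ and $r>0$ can be chosen so that $|\langle y,\sigma\rangle|\ge r$ with probability at least $1-2\varepsilon-o(1)$.*

*Proof.* Put $r_0=\varepsilon^2/10$, $\delta_1=r_0^2/34$ and $\eta=\min\{1,\gamma_1/10\}$.

Apply Theorem 2.5(a) to the profile of color $0$ with $(\eta,1/2)$-hints. For large $k_1$ it gives
$$\frac1n\sum_v\mathbb E|Y'_{v,k_1}|\ge q_T-\varepsilon/2\ge\varepsilon/2.$$
Observing the labels on $S$ exactly is at least as informative as these hints. So, on the Poisson trees, the estimator of Lemma 3.3 has average correlation at least $\varepsilon^2/8$ with the root. For large $D_1$, discarding trees with more than $D_1$ vertices leaves at least $\varepsilon^2/9$, and makes the estimator a bounded local rule. By Lemma 5.2, the vector $M=R\sigma\in\mathcal E$ a.a.s. satisfies
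$$\langle M,\sigma\rangle\ge r_0,\qquad\|M\|_4^4\le4.$$
In particular, $MM^{\mathsf T}$ is feasible in step 4.

The space $\mathcal E$ is independent of $Q_1$ given $\sigma$, and a.a.s. $\dim\mathcal E\le|S|\le2\eta n$. Its $\|\cdot\|_4$ unit ball then has a $1/4$-net of size at most $9^{2\eta n}$. The norm of a bilinear form is at most twice its maximum absolute value on pairs from such a net. Since $9^{4\eta n}e^{-\gamma_1n}\to0$, Proposition 5.3 shows that a.a.s.
$$\big|\langle x,Q_1x\rangle-\langle x,\sigma\rangle^2\big|\le2\delta_1\|x\|_4^2\quad\text{for all }x\in\mathcal E.$$

If $Z$ is feasible and $g\sim\mathcal N(0,Z)$, then $g\in\mathcal E$ and $\mathbb E\|g\|_4^2\le\sqrt{12}<4$. Averaging the last display over $g$ gives
$$\Big|\frac1n\operatorname{tr}(Q_1Z)-\frac{\sigma^{\mathsf T}Z\sigma}{n^2}\Big|\le8\delta_1.$$
Comparing with $MM^{\mathsf T}$, we see that the matrix found in step 4 has $\sigma^{\mathsf T}Z\sigma/n^2\ge r_0^2-17\delta_1=r_0^2/2$.

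Thus $\langle g,\sigma\rangle$ is Gaussian with variance at least $r_0^2/2$, while $\mathbb E\|g\|_2^2\le2$. With probability at least $1-2\varepsilon$, we have both $|\langle g,\sigma\rangle|\ge\varepsilon r_0/2$ and $\|g\|_2^2\le2/\varepsilon$. Take $H=8/(\varepsilon^2r_0)$. Then $\|g-[g]_H\|_1\le\|g\|_2^2/H\le\varepsilon r_0/4$, and the lemma holds with $r=\varepsilon r_0/(4H)$. ∎

### 5.5. Making hints

Let $\mu=\langle y,\sigma\rangle$, let $\chi\in\{\pm1\}$ be its sign, and put
$$\ell=\frac{\chi\,\bar K(z\sigma)}{de^d}\in[-\tfrac12,\tfrac12]^V.$$
Let $\mathcal F$ be generated by $\sigma$, the graphs $G_0,\dots,G_3$ and the random choices of steps 1–5. Set
$$\delta_2=\frac{\beta rb_0}{16d},\qquad\lambda=\frac{rb_0}{4B_2de^d}.$$
The next lemma says that the signs $\chi\tau_u$ are essentially hints of strength $\ell_u$, that most of these strengths are bounded below, and that the algorithm knows them to any desired precision. Note that $\lambda$ does not depend on $\delta_3$.

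**Lemma 5.6.** *(a) Given $\mathcal F$, the signs $\chi\sigma_u\tau_u$ are independent with means $\ell_u+e_u$, where $\mathbb E\|e\|_1\to0$.*

*(b) For each $\delta_3\in(0,1)$, there is an event $\mathcal G\in\mathcal F$ of probability at least $1-2\varepsilon-o(1)$ on which $\ell_u\ge2\lambda$ for all but $3\beta n/4$ vertices, and $\|\hat\ell-\ell\|_1\le3\sqrt{\delta_3}/r$.*

*Proof.* Different vertices own disjoint sets of pairs, which gives independence. Let $\pi_u$ be the probability, given $\sigma$, that $u$ owns no edge. Summing over the pairs $uw$ owned by $u$,
$$\mathbb E[\tau_u\mid\mathcal F]=\frac{\pi_ue^{\sum_w\bar p_{uw}}}{de^d}\sum_w\theta_{uw}z_w\Big(\frac{q_{uw}}{1-q_{uw}}-p_{uw}\Big)=\pi_ue^{\sum_w\bar p_{uw}}\big(\chi\sigma_u\ell_u+O(p_{\max})\big).$$
Moreover,
$$\pi_ue^{\sum_w\bar p_{uw}}=\exp\Big(-\sigma_u\sum_w\bar p_{uw}\theta_{uw}\sigma_w+O(p_{\max})\Big).$$
The sum in the exponent is bounded by $d$ and has second moment at most $dp_{\max}$. This proves (a).

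For (b), work on the event $|\mu|\ge r$ of Lemma 5.5. Apply Lemma 5.4(b) to $Q_2$ and the vectors $y,\sigma$. It gives a.a.s.
$$\big\|B_2de^d\,\ell-|\mu|\bar K1\big\|_1\le2d\delta_2.$$
So at most $\beta n/4$ entries of this vector exceed $rb_0/2$ in absolute value. With (P3), this proves the lower bound on $\ell$.

Next apply Lemma 5.4(b) to $Q_3$ and the vectors $y,z$. It gives a.a.s.
$$\big\|\bar K(z\,Q_3y)-|\mu|de^d\,\ell\big\|_1\le2d\delta_3.$$
Proposition 5.3 also gives $|\hat\mu-|\mu||\le\sqrt{\delta_3}$ a.a.s. Divide by $de^d\hat\mu\ge de^dr$, and note that clipping cannot increase the distance to $\ell$. ∎

### 5.6. Calculating the labels

The strengths $\ell$ depend on $G_0$ and $\sigma$, so we cannot apply the tree theorem to them directly. Lemma 5.4(a) lets us treat all possible strengths at once.

*Proof of Theorem 2.4(ii).* Choose $k_2$ so that the last term in Theorem 2.5(a), for $(1,\lambda)$-hints, is at most $\varepsilon/4$.

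Let $\omega_u$ be independent uniform marks, independent of $\mathcal F$. For a vector $h$, put $\tau^h_u=\sigma_u$ if $\omega_u\le(1+h_u)/2$, and $\tau_u^h=-\sigma_u$ otherwise. The output depends on $G_4$ only through $\tau$. By Lemma 5.6(a), we may therefore assume that $\chi\tau=\tau^{\ell+e}$.

For $h\in[-1/2,1/2]^V$, let $Y^h_v$ be the result of belief propagation in step 7 with hints $\tau^h$ and strengths $h$. By Lemma 5.4(a), the set $\{\bar Kf/(de^d):f\in[-1,1]^V\}$ has a deterministic $o(1)$-net of size $e^{o(n)}$. Let $\ell'$ be a net point nearest to $\ell$. On $\mathcal G$, for large $n$, all but $\beta n$ entries of $\ell'$ are at least $\lambda$.

Fix any net point $h$ with this last property. On the Poisson tree of color $0$, the value $Y^h$ is the exact conditional mean of the root label. Hence
$$\mathbb E[\sigma_\rho\psi(Y^h)]=\mathbb E[Y^h\psi(Y^h)]\ge\mathbb E|Y^h|-\varepsilon.$$
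Delete the edges at types with $h_u<\lambda$, and weaken the other hints to strength $\lambda$. This can only decrease $\mathbb E|Y^h|$. By (P1), the resulting profile has $\|p-p'\|\le7d\beta$, and the deleted types make up at most a fraction $\beta$ of the roots. So Theorem 2.5(a) shows that the average of $\mathbb E[\sigma_\rho\psi(Y^h)]$ over root types is at least
$$q_T-\varepsilon/2-\beta-\varepsilon\ge q_T-2\varepsilon.$$
For each net point, $\sigma_\rho\psi(Y^h)$ is a local rule. Applying Lemma 5.2 to the whole net, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal G}\langle\psi(Y^{\ell'}),\sigma\rangle\big]\ge q_T-4\varepsilon-o(1).\tag{5.3}$$

It remains to compare $\chi\hat X$ with $Y^{\ell'}$. Belief propagation is an odd function of its inputs, so these are its outputs on the inputs $\hat\ell\,\chi\tau$ and $\ell'\tau^{\ell'}$. Let $\Upsilon\in[-1,1]^V$ be the difference of these inputs. Given $\mathcal F$, the two hints at $u$ disagree with probability $|\ell_u+e_u-\ell'_u|/2$. Lemma 5.6 therefore gives
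$$\mathbb E[\mathbf 1_{\mathcal G}\|\Upsilon\|_1]\le3\sqrt{\delta_3}/r+o(1).$$

In the coordinate $\operatorname{artanh}$, the operation $\oplus$ is addition and the map along each edge is $1$-Lipschitz. Since the inputs lie in $[-1/2,1/2]$,
$$|\chi\hat X_v-Y_v^{\ell'}|\le2\sum_{u\in\mathcal B(v,k_2)}|\Upsilon_u|.$$
The number of vertices within distance $k_2$ of a given vertex has second moment at most $C(k_2)$. Summing over $v$ and using Cauchy–Schwarz, we get
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\chi\hat X-Y^{\ell'}\|_1\big]\le C(k_2)\big(\sqrt{\delta_3}/r\big)^{1/2}+o(1).$$
Choose $\delta_3$ so that the first term on the right is at most $\varepsilon^2$. The function $\psi$ is odd and $(1/\varepsilon)$-Lipschitz, so (5.3) gives
$$\mathbb E|\langle\hat\sigma,\sigma\rangle|\ge\mathbb E\big[\mathbf 1_{\mathcal G}\langle\psi(\chi\hat X),\sigma\rangle\big]\ge q_T-5\varepsilon-o(1).$$
Thus $\mathbb E\operatorname{acc}(\hat\sigma)\ge p_T-3\varepsilon$ for large $n$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

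## Appendix: A bound on $\mathbb E[Z_I^2(1-Z_I^2)]$

We show that $F(I)\ge cA_I$ when $A_I\le A_0$, as needed in Lemma 3.2. Put $h_i=\operatorname{artanh}Z_i$ and $h=\sum_{i\in I}h_i$, so that $Z_I=\tanh h$. Let $\mathbb E^+$ denote expectation given $\sigma_u=+1$. This conditioning makes the $h_i$ independent, and it does not change the law of $|h|$ or $|h_i|$.

Since $|Z_i|\le\theta_*$,
$$0\le\mathbb E^+h_i=\mathbb E[Z_ih_i]\le Cz_i,\qquad\mathbb E^+h_i^2\ge z_i,\qquad\mathbb E^+|h_i|^j\le Cz_i\quad(j=2,3,4).$$
Expanding the powers of the sum gives $\mathbb Eh^2\ge A_I$ and $\mathbb Eh^4\le C(A_I+A_I^4)\le C_1A_I$. It follows that
$$\mathbb E[h^2;h^2\le2C_1]\ge A_I-\frac{\mathbb Eh^4}{2C_1}\ge\frac{A_I}2.$$
On the interval $h^2\le2C_1$ we have $\tanh^2h\,(1-\tanh^2h)\ge ch^2$, and the bound follows. ∎
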